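# Tracking in Context: The Exact Risk of Deep Gated Linear Attention under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated linear attention (GLA) can follow a regression function that drifts along the prompt, but its optimal risk has been known only for one layer. We determine this risk at every depth, in high dimension, for a broad class of stationary Gaussian drifts. Over all weights, gates and widths, the best depth-$L$ network has risk $\rho_{(3^L-1)/2}$, where $\rho_k$ comes from an explicit recursion of scalar smoothing problems. The sequence $\rho_k$ converges geometrically to the Bayes risk. Hence $\Theta(\log\log(1/\epsilon))$ layers are necessary and sufficient to come within $\epsilon$ of the optimal filter, and a recurrent state of size $O(d^2)$ suffices. We also obtain the Bayes risk in closed form, as an analogue of the Kolmogorov–Szegő formula for random regressors. Finally, we quantify the value of multiple timescales. Under autoregressive drift at a small rate $a$, chaining $k$ memories with different gates gives the optimal order $a^{1-2^{-k}}$, while $k$ gradient steps with one gate cannot beat $a^{k/(k+1)}$.

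## 1 Introduction

In-context learning (ICL) is the ability of a sequence model to infer a task from examples in its prompt. Most of its theory concerns linear regression with one weight vector per prompt (Garg et al., 2022). In streaming data the weights move and old examples go stale. Gated linear attention (Yang et al., 2023) responds by discounting its memory at each token.

Qin, Jiang and Zhu (2026) analyzed this mechanism when the weights follow a first-order autoregression. They computed the risk of one trained GLA layer and showed the benefit of a forgetting factor below one. Their experiments indicate that further layers help, which they attribute to layers working at different timescales. They left multi-layer networks and more general dynamics as open problems.

Behind both problems is a comparison with the best possible tracker, which for autoregressive weights is the Kalman filter. That filter updates a covariance matrix through a random nonlinear recursion. A GLA layer only accumulates discounted outer products, under a causal mask. It is not evident that stacking such layers can close the gap, nor how large the gap is.

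**Contribution: We determine the optimal risk of GLA under drift at every depth, and show that it converges to a Bayes limit that we compute in closed form.**

- Theorem 1 gives the exact limiting risk of the best depth-$L$ network. Its lower bound places no restriction on the weights.
- Theorem 2 shows that the excess over the Bayes risk is $\exp(-\Theta(3^L))$. At width $O(d)$, an excess of $\exp(-\Omega(2^L))$ is attainable.
- Theorem 3 expresses the Bayes risk through the spectrum of the drift. For slow autoregressive drift and noiseless labels, it is $e/4$ times the risk of the tuned least mean squares (LMS) filter.
- Theorem 4 identifies a sequence of timescales that attains the optimal order, and separates it from gradient methods with one timescale.

These results concern the minimum of the population loss as $d\to\infty$. We do not analyze training dynamics.

**Notation.** We write $[K]=\{1,\dots,K\}$, use $\circ$ for the entrywise product, and set $\hat c(\omega)=\int c(\tau)e^{-i\omega\tau}d\tau$. Integrals in $\omega$ run over $\mathbb R$. For functions and random vectors, $\|\cdot\|$ is the $L^2$ norm. The Euclidean norm is $|\cdot|$.

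### 1.1 Related Works

The closest results are those of Qin et al. (2026) and Li et al. (2025). The latter show that multi-layer GLA implements weighted gradient descent, and they optimize one such step for correlated tasks. The first step of our recursion is a high-dimensional form of these one-layer optima. Arda et al. (2026) find optimal one-layer memory kernels for a fixed task.

For fixed tasks, depth allows Newton-type iterations (Giannou et al., 2024), and polynomial degree gives depth lower bounds (Gatmiry et al., 2024). We use the same degree count. Bordelon et al. (2025) solve a reduced deep model in high dimension, and Ding et al. (2024) show that a causal mask makes the standard gradient construction suboptimal.

Goel and Bartlett (2024) approximate the Kalman filter of a fixed linear system by softmax attention. Several architectures build a filter or a solver into the layer (Jiang et al., 2025; Peng et al., 2025; Shaj et al., 2026; Bui et al., 2026). Our networks use only fixed scalar gates.

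Our methods have the following precedents.

- The recursion is a function-valued version of the state evolution of approximate message passing (Bayati and Montanari, 2011). State evolution is known to limit first-order methods (Celentano et al., 2020) and, in rank-one estimation, low-degree polynomials (Montanari and Wein, 2022). We need the optimum at each exact degree.
- Dual certificates for low-degree estimation appear in Sohn and Wein (2025).
- Our upper bound uses the Fock-space view of large Gaussian matrices (Voiculescu, 1991).
- For noisy labels, our fixed-point equation is of the type studied by Wagner et al. (2012), and the formula in Theorem 3 resembles the log-determinant formulas of Verdú and Shamai (1999). Its proof is related to potential arguments for spatial coupling (Donoho et al., 2013).

## 2 In-context Learning under Gaussian Drift

**Time-varying regression.** The labels are
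$$y_t=\langle w_t,x_t\rangle+\sigma\xi_t,\qquad t\in[n+1],$$
with independent $x_t\sim\mathcal N(0,I_d)$ and $\xi_t\sim\mathcal N(0,1)$, and $\sigma\ge0$. The prompt consists of $z_t=(x_t,y_t)$ for $t\le n$ and $z_{n+1}=(x_{n+1},0)$.

Each coordinate $i\in[d]$ has a type $r(i)$ in a fixed finite set. The fraction of coordinates of type $r$ tends to $\pi_r>0$. The coordinates of $(w_t)$ are independent centered Gaussian sequences, independent of the inputs and the noise, with
$$\mathbb E[w_t(i)\,w_{t'}(i)]=\frac1d\,c_{r(i)}\Big(\frac{t-t'}d\Big).$$
Time is thus measured in units of $d$ tokens, the scale on which $d$ weights can be learned.

**Assumption 1.** Each $c_r$ is a continuous covariance function with $c_r(0)>0$ and $|c_r(\tau)|\le B(1+|\tau|)^{-2}$, and $\sum_r\pi_rc_r(0)=1$. If $\sigma=0$, some $\hat c_r(\omega)$ is at least a positive multiple of $(1+|\omega|)^{-\beta}$ for some $\beta$.

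The case $\sigma=0$, $c(\tau)=e^{-a|\tau|}$ is the variance-preserving model $w_t=\gamma w_{t-1}+e_t$ of Qin et al., with $\gamma=e^{-a/d}$. We call it *AR(1) drift at rate $a$*. The assumption also covers stable continuous-time autoregressions of any order and Matérn drifts. Types allow coordinates to move at different speeds. After whitening, they also cover an input covariance with finitely many distinct eigenvalues.

**Definition 1.** The risk of a predictor $\hat y$ is $\mathbb E(\hat y-y_{n+1})^2$. The Bayes risk $R_{\rm Bayes}$ is its minimum over all functions of the prompt.

All limits are taken as $d\to\infty$ with $n/d\to\infty$ and $\log n=o(d)$. This is the regime of steady-state tracking.

**Question:** How close can $L$ layers of GLA come to the Bayes risk?

**Gated linear attention.** A network of width $D$ embeds each token linearly as $h_t\in\mathbb R^D$. Each layer performs the update
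$$h_t\leftarrow h_t+\sum_{\text{heads}}\ \sum_{t'\le t}\lambda^{t-t'}(W_Vh_{t'})(W_Kh_{t'})^\top W_Qh_t .\tag{1}$$
Each head has its own matrices and its own gate $\lambda\in[0,1]$, with $0^0=1$. The prediction is a linear function of the final $h_{n+1}$.

Let $R_L$ be the infimum of the risk over all depth-$L$ networks, of any width and with any number of heads. By continuity, excluding $\lambda=0$ would not change $R_L$.

## 3 Theoretical Analysis of Deep GLA

From now on, except in Lemma 5, we index tokens by their lag $s=n+1-t$. The query has lag $0$.

Let $U_r$ be a scalar stationary Gaussian process with covariance $c_r$. A *profile* is a measurable function $\nu$ from $[0,\infty)$ into a compact subinterval of $(0,\infty)$. Define
$$m_r[\nu](\tau)=\min_{\psi\in L^2(0,\infty)}\Big\{\mathbb E\Big(U_r(\tau)-\int_0^\infty\psi\,U_r\Big)^2+\int_0^\infty\nu\psi^2\Big\}.\tag{2}$$
This is the posterior variance of $U_r(\tau)$ when $U_r$ is observed on $[0,\infty)$ in white noise of intensity $\nu$. Set
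$$\Psi(\nu)=\sigma^2+\sum_r\pi_r\,m_r[\nu],\qquad \nu_0\equiv1+\sigma^2,\qquad \nu_k=\Psi(\nu_{k-1}),\qquad \rho_k=\nu_k(0).\tag{3}$$
The error left at each lag by one round acts as the noise in the next round.

**Theorem 1 (Optimal risk at every depth).** Under Assumption 1, the following hold for every $L\ge1$.

(a) $\lim R_L=\rho_{(3^L-1)/2}$.

(b) For every $\epsilon>0$ there is a number $H$, independent of $d$ and $n$, such that some depth-$L$ networks with at most $H$ heads per layer and width at most $Hd$ have limiting risk at most $\rho_{2^L-1}+\epsilon$. Their weights do not depend on $n$.

The proof is in Appendix B. The lower bound in (a) holds for every polynomial of degree at most $3^L$ in the prompt. Bidirectional linear attention, positional encodings and arbitrary position-dependent weights therefore cannot improve on causal scalar gates. The matching networks in (a) have width polynomial in $d$, with an exponent depending on $L$. The networks in (b) have a recurrent state of size $O(d^2)$, the same order as the Kalman filter.

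**Convergence to the Bayes risk.** The limit of the recursion is the best risk attainable by any method.

**Theorem 2 (Bayes optimality).** Under Assumption 1, $\rho_k$ decreases to a limit $\rho_\infty$, and $\lim R_{\rm Bayes}=\rho_\infty$. There are $C<\infty$ and $\theta_1,\theta_2\in(0,1)$ such that
$$C^{-1}\theta_1^k\le\rho_k-\rho_\infty\le C\theta_2^k\qquad\text{for all }k.$$
Consequently, the least depth with limiting excess risk at most $\epsilon$ is $\log_3\log(1/\epsilon)+O(1)$. At width $O_\epsilon(d)$, depth $\log_2\log(1/\epsilon)+O(1)$ suffices.

The proof is in Appendix C.

**The Bayes risk in closed form.** The limiting profile solves a nonlinear equation on a half-line. A conservation law gives its value at the query without solving that equation.

**Theorem 3 (Spectral formula).** Under Assumption 1,
$$\rho_\infty=\min_{v>0}\ v\,\exp\Big\{\frac{\sigma^2}v-1+\sum_r\pi_r\int\log\Big(1+\frac{\hat c_r(\omega)}v\Big)\frac{d\omega}{2\pi}\Big\}.\tag{4}$$
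In particular, for AR(1) drift at rate $a$, the steady-state risk of the Kalman filter tends to
$$\rho_\infty=\frac{a\,\exp(\sqrt{1+a^2}-a)}{1+\sqrt{1+a^2}}.\tag{5}$$

The proof is in Appendix D.

**Multiple timescales.** For a forgetting rate $b>0$, that is, for the gate $e^{-b/d}$, define the memories
$$A_b=\frac bd\sum_{s=1}^ne^{-bs/d}x_sx_s^\top,\qquad g_b=\frac bd\sum_{s=1}^ne^{-bs/d}x_sy_s .$$
The risk of an estimate $\hat w$ means the risk of $\langle\hat w,x_0\rangle$.

**Theorem 4 (Timescales).** Consider AR(1) drift at rate $a\le1$, and let $k\ge1$. There is a constant $C_k$, depending only on $k$, for which the following hold.

(a) $(a/3)^{1-2^{-k}}\le\rho_k\le(2a)^{1-2^{-k}}$.

(b) Put $b_j=a^{2^{-j}}$, $\hat w_0=0$ and $\hat w_j=\hat w_{j-1}+g_{b_j}-A_{b_j}\hat w_{j-1}$. Then $\hat w_k$ has limiting risk at most $C_k\,a^{1-2^{-k}}$. Its prediction is computed by a GLA network of depth $\lceil\log_2(k+1)\rceil$ and width $O_k(d)$.

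(c) For every fixed $b>0$ and every fixed polynomial $p$ of degree less than $k$, the estimate $p(A_b)g_b$ has limiting risk at least $C_k^{-1}a^{k/(k+1)}$.

The proof is in Appendix E. The memory lengths in (b) are $da^{-1/2},da^{-1/4},da^{-1/8},\dots$ tokens. The first step needs a long memory to average out sampling error. Each later step corrects a smaller residual, so it can afford a shorter memory and suffers less from drift. Part (c) covers $k$ gradient steps on one discounted loss, with any fixed step sizes, momentum or ridge penalty.

**Comparison with adaptive filters.** For AR(1) drift, one layer attains $\rho_1=\sqrt{a^2+2a}-a$, by (6) below.

The LMS filter with leakage $\gamma$ is the gated delta rule
$$\hat w\leftarrow\gamma\big(\hat w+\tfrac\eta d\,x(y-\langle x,\hat w\rangle)\big).$$
Its mean squared error obeys
$$p\leftarrow\gamma^2\big(1-2\eta/d+\eta^2(d+2)/d^2\big)p+1-\gamma^2 .$$
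The limiting steady state is $2a/(2a+2\eta-\eta^2)$, with minimum $2a/(1+2a)$ at $\eta=1$.

Tuned LMS therefore beats every one-layer GLA in this regime. For small $a$, however, (5) is asymptotic to $ea/2$, while LMS gives $2a$. Sufficiently deep GLA thus overtakes LMS, by a factor approaching $4/e$.

## 4 Numerical Values

The table evaluates the formulas above for AR(1) drift. It involves no simulation.

| Rate $a$ | Best one-layer GLA | Tuned LMS | Deep GLA and Kalman limit |
|---|---|---|---|
| 1 | 0.732 | 0.667 | 0.627 |
| 0.1 | 0.358 | 0.167 | 0.123 |
| 0.01 | 0.132 | 0.0196 | 0.0135 |

## 5 Conclusion

Fixed scalar gates and depth suffice for Bayes-optimal tracking in high dimension. One recursion determines the optimal risk at each depth, the limiting risk, and the gain from multiple timescales.

Three questions remain open. At width $O(d)$, our bounds determine the required depth only up to the factor $\log_23$. The number of heads in Theorem 1(b) is independent of $d$ and $n$, but we have not optimized its dependence on the accuracy. We also do not know whether end-to-end gradient training finds the optimal networks.

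## Appendix A: Technical Tools

We use two classical formulas (Yovits and Jackson, 1955; see also Guo et al., 2005). Suppose $U_r$ is observed in white noise of constant intensity $v$. Its posterior variance is $m_r^-(v)$ when the whole line is observed, and $m_r^+(v)$ at the endpoint of an observed half-line, where
$$m_r^-(v)=\int\frac{v\,\hat c_r}{v+\hat c_r}\frac{d\omega}{2\pi},\qquad m_r^+(v)=v\int\log\Big(1+\frac{\hat c_r}v\Big)\frac{d\omega}{2\pi}<c_r(0).\tag{6}$$
Each $\hat c_r$ is bounded and integrable under Assumption 1. We write $m^\pm=\sum_r\pi_rm_r^\pm$.

**Lemma 1.** The map $\Psi$ is monotone and concave, and it commutes with decreasing limits of profiles whose limit is a profile. Each $\Psi(\nu)$ is a uniformly continuous profile, and it is nonincreasing if $\nu$ is. Moreover,
$$m_r^-(\inf\nu)\le m_r[\nu](\tau)\le m_r^+(\sup\nu).\tag{7}$$

*Proof.* Formula (2) is an infimum of increasing affine functions of $\nu$, which gives the first sentence.

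The square root of (2) is the distance from $(U_r(\tau),0)$ to a fixed subspace of a Hilbert space. It is therefore uniformly continuous in $\tau$.

If $\nu$ is nonincreasing, shifting the minimizer $\psi$ to the right by $\delta$ shows that $m_r[\nu](\tau+\delta)\le m_r[\nu](\tau)$. Applied to the constant $\sup\nu$, this gives the upper bound in (7). The lower bound follows by allowing $\psi$ to be supported on all of $\mathbb R$. ∎

**Lemma 2.** There is a unique $v_*>0$ with $v_*=\sigma^2+m^-(v_*)$. The profiles $\nu_k$ decrease to a continuous nonincreasing fixed point $\nu_\infty\ge v_*$ of $\Psi$. For some $C<\infty$ and $\theta_1,\theta_2\in(0,1)$,
$$C^{-1}\theta_1^k\le\nu_k-\nu_\infty\le C\theta_2^k\quad\text{on }[0,\infty).$$
Also, $\Psi^k(\kappa)\to\nu_\infty$ for every constant $\kappa\in(0,v_*)$.

*Proof.* The ratio $(\sigma^2+m^-(v))/v$ is continuous and strictly decreasing. By Assumption 1 it runs from $\infty$ to $0$. This gives $v_*$, and $v_*\le1+\sigma^2$. Taking $\psi=0$ shows $\nu_1\le\nu_0$, and (7) gives $\nu_k\ge v_*$ by induction. Lemma 1 now yields $\nu_\infty$ with the stated properties.

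*Upper rate.* Fix $\kappa\in(0,v_*)$. By (7), $\Psi(\kappa)\ge\kappa+\eta$ for some $\eta>0$. With $\theta_2=1-\eta/(1+\sigma^2)$, it follows that
$$\nu_\infty-\Psi(\kappa)\le\theta_2(\nu_\infty-\kappa).$$
For $t\ge-1$, put $\nu^{(t)}=\nu_\infty+t(\nu_\infty-\kappa)$. The function $t\mapsto\Psi(\nu^{(t)})$ is concave. It equals $\nu_\infty$ at $t=0$ and is at least $\nu^{(-\theta_2)}$ at $t=-1$. Hence
$$\Psi(\nu^{(t)})\le\nu^{(\theta_2t)}\quad(t\ge0),\qquad \Psi(\nu^{(t)})\ge\nu^{(\theta_2t)}\quad(-1\le t\le0).$$
We have $\nu_0\le\nu^{(t_0)}$ for $t_0=(1+\sigma^2)/(v_*-\kappa)$. Iterating gives the upper rate, and also $\nu^{(-\theta_2^k)}\le\Psi^k(\kappa)\le\nu_\infty$.

*Lower rate.* Let $\delta_k=\inf(\nu_k-\nu_\infty)$. By (6) and (7), $\delta_0\ge1-m^+(1+\sigma^2)>0$. Let $\psi$ attain $m_r[\nu_k](\tau)$. Using it as a competitor for $\nu_\infty$ gives
$$m_r[\nu_k](\tau)-m_r[\nu_\infty](\tau)\ge\delta_k\|\psi\|^2 .$$
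The triangle inequality gives
$$\sqrt{c_r(0)}-\|\hat c_r\|_\infty^{1/2}\|\psi\|\le\sqrt{m_r^+(1+\sigma^2)}.$$
So $\|\psi\|$ is bounded below, uniformly in $k$ and $\tau$. Thus $\delta_{k+1}\ge\theta_1\delta_k$ for some $\theta_1>0$. ∎

**Lemma 3 (Discretization).** Let $\nu$ be a uniformly continuous profile. Uniformly in $0\le s\le n$,
$$\min_{\eta\in\mathbb R^n}\Big\{\mathbb E\Big(U_r(\tfrac sd)-\sum_{u=1}^n\eta_uU_r(\tfrac ud)\Big)^2+d\sum_{u=1}^n\nu(\tfrac ud)\eta_u^2\Big\}\ge m_r[\nu](\tfrac sd)-o(1).$$

*Proof.* Comparison with $\eta=0$ shows that the minimizer has $|\eta|^2=O(1/d)$. Let $\psi=d\eta_u$ on the cell $((u-1)/d,u/d]$, and $\psi=0$ beyond $n/d$. By uniform continuity, the two penalty terms differ by $o(1)$.

Let $\Delta_u$ be the average of $U_r$ over cell $u$, minus $U_r(u/d)$. Then
$$\int\psi U_r-\sum_u\eta_uU_r(u/d)=\sum_u\eta_u\Delta_u .$$
The covariances $\mathbb E\Delta_u\Delta_{u'}$ are uniformly $o(1)$, and they are also $O((1+|u-u'|/d)^{-2})$. Their absolute row sums are therefore $o(d)$. So $\sum_u\eta_u\Delta_u$ has variance $o(1)$. ∎

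**Hermite calculus.** Let $X=(x_{si})$ be the $n\times d$ matrix of context inputs, and let $\mathcal H_p$ be its Hermite chaos of degree $p$. For $\alpha=(s,i)$, put $\partial_\alpha=\partial/\partial x_\alpha$. Its adjoint is $\partial_\alpha^*=x_\alpha-\partial_\alpha$. These operators respectively lower and raise the degree by one. For $\chi,\chi'\in\mathcal H_p$,
$$\sum_\alpha\|\partial_\alpha\chi\|^2=p\|\chi\|^2,\qquad \langle\partial_\alpha^*\chi,\partial_{\alpha'}^*\chi'\rangle=\delta_{\alpha\alpha'}\langle\chi,\chi'\rangle+\langle\partial_{\alpha'}\chi,\partial_\alpha\chi'\rangle.\tag{8}$$
Consequently, if $\alpha,\alpha'$ range over any one set of indices and $\chi_\alpha\in\mathcal H_p$, then
$$\Big\|\sum_\alpha\partial_\alpha^*\chi_\alpha\Big\|^2\le\sum_\alpha\|\chi_\alpha\|^2+\sum_{\alpha,\alpha'}\|\partial_{\alpha'}\chi_\alpha\|^2\le(1+p)\sum_\alpha\|\chi_\alpha\|^2.\tag{9}$$

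The next lemma is the main step of the lower bound. It shows that two further Hermite degrees are worth at most one further round of smoothing.

**Lemma 4.** Let $C^1,\dots,C^d$ be $n\times n$ covariance matrices with diagonal entries at most $B$. Let $N$ be diagonal with entries $N_u\ge\kappa>0$, and set $\Gamma^i=C^i-C^i(C^i+dN)^{-1}C^i$. For $\phi\in\mathcal H_p^n$ and $\psi\in\mathcal H_{p+2}^n$, define
$$\zeta^i_s=\partial^*_{si}\phi_s,\qquad \eta^i_s=\partial_{si}\psi_s,\qquad \mathcal C(\phi,\psi)=\frac1d\sum_i\langle\zeta^i+\eta^i,\,C^i(\zeta^i+\eta^i)\rangle .$$
With $\varepsilon=\big(Bp+2B^2(1+p^2)/\kappa\big)/d$,
$$\mathcal C(\phi,0)\ge\sum_s\Big(\frac1d\sum_iC^i_{ss}-\varepsilon\Big)\|\phi_s\|^2,\tag{10}$$
$$\mathcal C(\phi,\psi)+\sum_uN_u\|\psi_u\|^2\ge\sum_s\Big(\frac1d\sum_i\Gamma^i_{ss}-\varepsilon\Big)\|\phi_s\|^2.\tag{11}$$

*Proof.* Since $0\preceq\Gamma^i\preceq C^i$, all entries of $C^i$ and $\Gamma^i$ are bounded by $B$. For any matrices $M^i$ with this bound, (8) gives
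$$\Big|\sum_i\langle\zeta^i,M^i\zeta^i\rangle-\sum_{i,s}M^i_{ss}\|\phi_s\|^2\Big|\le B\sum_{i,s,u}\|\partial_{ui}\phi_s\|\,\|\partial_{si}\phi_u\|\le Bp\|\phi\|^2.\tag{12}$$
This proves (10).

For (11), put $h^i=\Gamma^i\zeta^i$ and $g^i=\zeta^i-(dN)^{-1}h^i$. Since $\Gamma^i=dN(C^i+dN)^{-1}C^i$, we have $C^ig^i=h^i$. The $C^i$-quadratic form of $\zeta^i+\eta^i-g^i$ is nonnegative. Expanding it gives
$$\langle\zeta^i+\eta^i,C^i(\zeta^i+\eta^i)\rangle\ge\langle\zeta^i,\Gamma^i\zeta^i\rangle+2\langle h^i,\eta^i\rangle+\langle h^i,(dN)^{-1}h^i\rangle .$$
Average over $i$, add $\sum_uN_u\|\psi_u\|^2$, and minimize over each $\psi_u$. The left side of (11) is then at least
$$\frac1d\sum_i\langle\zeta^i,\Gamma^i\zeta^i\rangle-\frac1{d^2}\sum_u\frac1{N_u}\Big(\Big\|\sum_i\partial^*_{ui}h^i_u\Big\|^2-\sum_i\|h_u^i\|^2\Big).$$
By the first inequality in (9), the subtracted quantity is at most $(d^2\kappa)^{-1}\sum_{u,i,i'}\|\partial_{ui'}h^i_u\|^2$.

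The commutation relation gives
$$\partial_{ui'}h^i_u=\delta_{ii'}\Gamma^i_{uu}\phi_u+\sum_s\partial^*_{si}\big(\Gamma^i_{us}\partial_{ui'}\phi_s\big).$$
By (9) in degree $p-1$, its squared norm is at most
$$2B^2\delta_{ii'}\|\phi_u\|^2+2B^2p\sum_s\|\partial_{ui'}\phi_s\|^2 .$$
Summing over $u,i,i'$ gives $2B^2d(1+p^2)\|\phi\|^2$. Together with (12) for $M^i=\Gamma^i$, this proves (11). ∎

The last tool shows that a causal network can multiply its memories. In this lemma $t$ is forward time. Put
$$S^\lambda_t=\sum_{t'<t}\lambda^{t-t'}z_{t'}z_{t'}^\top,\qquad \bar S_t^\lambda=S_t^\lambda+z_tz_t^\top,$$
so that $S^\lambda_{t+1}=\lambda\bar S^\lambda_t$. A *chain of length $k$* is a vector
$$B_0S_t^{\lambda_1}B_1\cdots S_t^{\lambda_k}B_kz_t$$
with fixed $(d+1)\times(d+1)$ matrices $B_j$. A network *computes* a quantity if, at every $t$, that quantity is a fixed linear function of the final $h_t$.

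**Lemma 5.** Consider any finite family of chains.

(a) If their lengths are at most $2^L-1$, a depth-$L$ network computes them. Its number of heads, and its width divided by $d$, are bounded in terms of $L$ and the size of the family.

(b) If their lengths are at most $(3^L-1)/2$, a depth-$L$ network of width polynomial in $d$ computes them.

Neither network depends on $n$.

*Proof.* Networks can run in parallel in disjoint blocks of $h_t$, and each head can write to a fresh block. So it suffices to treat one quantity at a time.

Both parts use the following step. Suppose that $M_1=0$, $M_{t+1}=\Lambda\bar M_t$, and $\bar M_t-M_t=\sum_jv_{j,t}u_{j,t}^\top$. Then
$$\bar M_tq_t=\sum_j\sum_{t'\le t}\Lambda^{t-t'}v_{j,t'}u_{j,t'}^\top q_t,\qquad M_tq_t=\bar M_tq_t-\sum_jv_{j,t}u_{j,t}^\top q_t .\tag{13}$$
If $v_j$, $u_j$ and $q$ are already computed, one more layer computes both expressions, using the gates $\Lambda$ and $0$.

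(a) We induct on $L$, treating also *barred* chains, in which every $S$ is replaced by $\bar S$. The case $L=0$ is the embedding. Let $k'=2^{L-1}-1$ and $k'<k\le2k'+1$. Write the chain as $M_tq_t$, where $q_t$ is a chain of length $k'$ and
$$M_t=B_0S_t^{\lambda_1}B_1\cdots S_t^{\lambda_p},\qquad p=k-k'\le k'+1 .$$
Let $\bar M_t$ be its barred version and $\Lambda=\lambda_1\cdots\lambda_p$. Telescoping gives
$$\bar M_t-M_t=\sum_{j=1}^p\big(B_0\bar S_t^{\lambda_1}\cdots\bar S_t^{\lambda_{j-1}}B_{j-1}z_t\big)\big(S_t^{\lambda_p}B_{p-1}^\top\cdots S_t^{\lambda_{j+1}}B_j^\top z_t\big)^\top,$$
where the second factor is $z_t$ when $j=p$. The two factors are a barred chain and a chain, each of length at most $k'$. So (13) applies. The barred case uses the barred $q_t$.

(b) Call a *pair* either an entry of some $S_t^\lambda$ or a product of two entries of $z_t$. A *$k$-monomial* is one entry of $z_t$ times at most $k$ pairs. Each coordinate of a chain of length $k$ is a linear combination of polynomially many $k$-monomials. It suffices to show that one layer passes from $k'$-monomials to $(3k'+1)$-monomials.

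Given a $(3k'+1)$-monomial that is not a $k'$-monomial, put its single entry and $k'$ of its pairs into $q_t$. Let $M_t$ be the product of the remaining $p\le2k'+1$ pairs.

If one of these pairs consists of entries of $z_t$, then $M_t$ is a product of two $k'$-monomials. A head with gate $0$ then computes $M_tq_t$.

Otherwise, replace every $S$ by $\bar S$ to obtain $\bar M_t$. Then $\bar M_t-M_t$ is a sum of products of $p$ pairs, each containing a pair of entries of $z_t$. Each summand is a product of two $k'$-monomials, so (13) applies. ∎

## Appendix B: Proof of Theorem 1

### B.1 Reduction to predictors linear in the labels

Each layer (1) at most triples the polynomial degree. The prediction $F$ therefore has degree at most $2k+1$, where $k=(3^L-1)/2$.

Given the inputs, $y=(y_1,\dots,y_n)$ is centered Gaussian. The Bayes predictor is linear in $y$ and linear in $x_0$. Orthogonal projection onto functions of this form cannot increase the risk.

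By Gaussian integration by parts, the projection onto functions linear in $y$ is $\mathbb E[\nabla_yF\mid X,x_0]^\top y$. A conditional moment of $y$ of order $j$ is a polynomial of degree at most $j$ in $X$. So these coefficients have degree at most $2k$. Projecting next onto functions linear in $x_0$ leaves $\langle\hat w,x_0\rangle$, where
$$\hat w(i_0)=d^{-1/2}\phi^{(i_0)}(X)^\top y$$
and each $\phi^{(i_0)}\in\mathbb R^n$ has degree at most $2k-1$.

Write $U_{si}=\sqrt d\,w_s(i)$. By independence of the coordinates of $w$, the risk is $\sigma^2+d^{-1}\sum_{i_0}\mathcal E_{i_0}(\phi^{(i_0)})$, where
$$\mathcal E_{i_0}(\phi)=\sum_i\mathbb E\Big(\delta_{ii_0}U_{0i}-d^{-1/2}\sum_sU_{si}x_{si}\phi_s\Big)^2+\sigma^2\|\phi\|^2 .\tag{14}$$

### B.2 Lower bound

Fix $i_0$, and let $\phi^j$ be the component of $\phi$ in $\mathcal H_{2j-1}^n$. In Lemma 4, take $C^i_{su}=c_{r(i)}((s-u)/d)$. Put
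$$T_j=\sum_{l\ge j}\big(\mathcal C(\phi^l,\phi^{l+1})+\sigma^2\|\phi^l\|^2\big).$$
Since $x_{si}=\partial^*_{si}+\partial_{si}$, keeping only the even Hermite degrees inside the squares in (14) gives
$$\mathcal E_{i_0}(\phi)\ge\mathbb E\Big(U_{0i_0}-d^{-1/2}\sum_sU_{si_0}\partial_{si_0}\phi^1_s\Big)^2+T_1.\tag{15}$$

For a uniformly continuous profile $\nu$, let $(*)_{j,\nu}$ denote the statement
$$T_j\ge(1-o(1))\sum_s\nu(s/d)\|\phi^j_s\|^2,$$
with the $o(1)$ uniform in $\phi$ and $i_0$.

Take $N_u=\nu(u/d)$. Then $\Gamma^i_{ss}$ is the minimum in Lemma 3 for the type $r(i)$. Since $\Psi(\nu)$ is bounded away from zero, (11) and Lemma 3 show that $(*)_{j+1,\nu}$ implies $(*)_{j,\Psi(\nu)}$.

The real numbers $\eta_s=d^{-1/2}\partial_{si_0}\phi^1_s$ satisfy $d\eta_s^2\le\|\phi^1_s\|^2$. So $(*)_{1,\nu}$, (15) and Lemma 3 at $s=0$ give
$$\mathcal E_{i_0}(\phi)\ge m_{r(i_0)}[\nu](0)-o(1).$$
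Combining these two steps and averaging over $i_0$, we obtain
$$(*)_{k,\nu}\quad\Longrightarrow\quad\text{risk}\ge\Psi^k(\nu)(0)-o(1).\tag{16}$$
This implication did not use the degree bound. It holds for every $\phi$ of at most polynomial growth.

If $\deg\phi\le2k-1$, then $\phi^{k+1}=0$, and (10) gives $(*)_{k,\nu_0}$. Hence $\liminf R_L\ge\rho_k$.

### B.3 Upper bound

Fix $k\ge1$. We show that a fixed number of chains of length at most $k$ can approach the risk $\rho_k$.

**Step 1: Creation operators.** Let $G=X/\sqrt d$ act by multiplication on vectors of polynomials in $X$. Define
$$(P\chi)_s=d^{-1/2}\sum_i\partial^*_{si}\chi_i,\qquad (Q\phi)_i=d^{-1/2}\sum_s\partial^*_{si}\phi_s .$$
Then $G=P+Q^*$ and $G^\top=Q+P^*$.

For a continuous, exponentially decaying $f$ on $[0,\infty)$, write $[f]=\mathrm{diag}(f(s/d))_{s=1}^n$. For a function $g$ on types, write $[g]=\mathrm{diag}(g(r(i)))_{i=1}^d$ and $\pi(g)=\sum_r\pi_rg(r)$. On polynomials of bounded degree, we claim that in operator norm
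$$P^*[f]P=\Big(\int_0^\infty f\Big)I+o(1),\qquad Q^*[g]Q=\pi(g)I+o(1).\tag{17}$$
Indeed, (8) gives
$$\langle P\chi',[f]P\chi\rangle=\frac1d\sum_sf(\tfrac sd)\langle\chi',\chi\rangle+\frac1d\sum_{s,i,i'}f(\tfrac sd)\langle\partial_{si}\chi'_{i'},\partial_{si'}\chi_i\rangle .$$
In degree at most $p$, the last term is bounded by $p\|f\|_\infty\|\chi'\|\|\chi\|/d$. The computation for $Q$ exchanges the roles of $s$ and $i$. In particular, $Q$, $[f]P$ and their adjoints are uniformly bounded in bounded degree.

**Step 2: Two families of words.** Let $e$ be the $i_0$th coordinate vector, and let $f_1,f_2,\dots$ be exponentials $e^{-b\tau}$ with $b>0$. A *normal word* of length $j$ is
$$[f_j]P[g_j]\,Q[f_{j-1}]P[g_{j-1}]\cdots Q[f_1]P[g_1]\,e .$$
The corresponding *plain word* has $G$ in place of $P$ and $G^\top$ in place of $Q$.

Suppose $\phi^{(i_0)}$ is a given plain word for every $i_0$. The prediction is then
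$$d^{-1/2}y^\top[f_j]G[g_j]\,G^\top[f_{j-1}]G\cdots G^\top[f_1]G[g_1]\,x_0 .$$
For $f=e^{-b\tau}$, both $G^\top[f]G$ and $d^{-1/2}y^\top[f]G$ are blocks of $S^\lambda_{n+1}/d$ with $\lambda=e^{-b/d}$. So this prediction is a coordinate of a chain of length $j$.

We claim that every normal word is, up to $o(1)$ in norm, a linear combination of plain words of no greater length, and conversely. The coefficients do not depend on $d$, $n$ or $i_0$.

To see this, let $\chi=[g]Q[f']P\chi'$, where $\chi'$ has bounded norm and degree. By (17),
$$[f]G\chi=[f]P\chi+\pi(g)[ff']P\chi'+o(1),$$
$$G^\top[f]G\chi=Q[f]P\chi+\pi(g)Q[ff']P\chi'+\Big(\int f\Big)\chi+\pi(g)\Big(\int ff'\Big)\chi'+o(1).$$
For $\chi=[g]e$, the same formulas hold without the terms containing $\chi'$, because $Q^*\chi=0$.

Expand a plain word from right to left with these formulas. It equals the corresponding normal word, plus shorter normal words, plus $o(1)$. The time factors that occur are products of subsets of the original $f_l$, and so are again exponentials. Induction on the length inverts this triangular relation and proves the claim.

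**Step 3: The limiting risk.** Associate to a normal word the function $\prod_{l\le j}g_l(r_l)f_l(\tau_l)$ of the path $\mathsf p=(r_1,\tau_1,\dots,r_j,\tau_j)$. Give paths the product measure $d\mathsf p=(\pi\otimes d\tau)^{\otimes j}$. A linear combination $\phi$ of normal words of length at most $k$ then corresponds to functions $\varphi_1,\dots,\varphi_k$. Set $\varphi_{k+1}=0$.

Normal words of different lengths lie in different chaoses and are orthogonal. For equal lengths, repeated use of (17) shows that their inner product, averaged over $i_0$, converges to the $L^2(d\mathsf p)$ inner product of the associated functions.

Write (14) as
$$\mathcal E_{i_0}(\phi)=\sigma^2\|\phi\|^2+\sum_r\mathbb E_{U_r}\big\|[1_r]\big(U_r(0)e-(Q+P^*)[U_r]\phi\big)\big\|^2,$$
where $1_r$ is the indicator of type $r$.

First replace $U_r$ by a fixed function $u(\tau)=\cos\omega\tau$ or $\sin\omega\tau$. By (17), up to $o(1)$:

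- $P^*[u]$ sends a normal word $[f]P[g]Q\phi'$ to $(\int uf)[g]Q\phi'$;
- $P^*[u]$ sends $[f]P[g]e$ to $(\int uf)[g]e$.

For $j\ge1$, the degree-$2j$ part of $[1_r](Q+P^*)[u]\phi$ is therefore, up to $o(1)$, the image under $[1_r]Q$ of the combination of words associated with
$$u(\tau_j)\varphi_j(\mathsf p)+\int u(\tau)\varphi_{j+1}(\mathsf p,r,\tau)\,d\tau .$$
By (17), the operator $[1_r]Q$ multiplies squared norms by $\pi_r+o(1)$.

The expectation of a quadratic form in $U_r$ is the sum of its values at $\cos\omega\tau$ and $\sin\omega\tau$, integrated against $\hat c_r(\omega)d\omega/2\pi$. Our forms are bounded uniformly in $\omega$ and $d$. By dominated convergence, the risk tends to $\sigma^2+\mathcal F(\varphi)$, where
$$\begin{aligned}\mathcal F(\varphi)={}&\sum_r\pi_r\,\mathbb E\Big(U_r(0)-\int U_r(\tau)\varphi_1(r,\tau)\,d\tau\Big)^2\\&+\sum_{j=1}^k\int\Big[\sigma^2\varphi_j(\mathsf p)^2+\sum_r\pi_r\,\mathbb E\Big(U_r(\tau_j)\varphi_j(\mathsf p)+\int U_r(\tau)\varphi_{j+1}(\mathsf p,r,\tau)\,d\tau\Big)^2\Big]d\mathsf p .\end{aligned}\tag{18}$$

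**Step 4: Minimization.** We minimize (18) over all square-integrable $\varphi_j$, starting from $j=k$. The term with $j=k$ equals $\int\nu_0(\tau_k)\varphi_k^2\,d\mathsf p$.

Suppose that the terms after the $j$th have minimum $\int\nu(\tau_{j+1})\varphi_{j+1}^2$ for a given $\varphi_{j+1}$. Add the $j$th term and minimize over $\varphi_{j+1}(\mathsf p,r,\cdot)$ for each $(\mathsf p,r)$. This is problem (2), scaled by $\varphi_j(\mathsf p)^2$. The result is $\int\Psi(\nu)(\tau_j)\varphi_j^2\,d\mathsf p$.

The final minimization over $\varphi_1$ is (2) at $\tau=0$. Thus $\sigma^2+\min\mathcal F=\rho_k$.

The functional $\mathcal F$ is continuous in $L^2$, because each $\hat c_r$ is bounded. The exponentials span a dense subspace of $L^2(0,\infty)$, by uniqueness of the Laplace transform. So finitely many normal words achieve a limiting risk of at most $\rho_k+\epsilon$.

By Step 2, we may replace them by plain words. To check that the risk is unchanged in the limit, note that the error in Step 2 is a finite sum of terms $[f]\phi'$ and $[f]G\chi$, with $\phi'$ and $\chi$ of bounded degree and norm $o(1)$. The operators $G^\top[uf]$ and $G^\top[uf]G$ are bounded uniformly over $|u|\le1$. Hence (14) changes by $o(1)$.

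The resulting prediction is a linear combination of coordinates of a fixed number of chains of length at most $k$. Lemma 5(b) with $k=(3^L-1)/2$ completes part (a). Lemma 5(a) with $k=2^L-1$ gives part (b). ∎

## Appendix C: Proof of Theorem 2

Lemma 2 gives the convergence and both rates. The depth bounds then follow from Theorem 1. That theorem also gives $\limsup R_{\rm Bayes}\le\rho_\infty$. It remains to prove the reverse inequality.

**Noisy labels.** If $\sigma>0$, the Bayes predictor has the form in B.1, with coefficients of polynomial growth. For every $k$, the statement $(*)_{k,\sigma^2}$ holds because $T_k\ge\sigma^2\|\phi^k\|^2$. By (16),
$$\liminf R_{\rm Bayes}\ge\Psi^k(\sigma^2)(0).$$
Since $\sigma^2<v_*$, Lemma 2 shows that the right side tends to $\rho_\infty$.

**Noiseless labels.** Let $\sigma=0$, and let $K$ be the covariance of $(y_0,\dots,y_n)$ given the inputs. We first show that $K\succeq\kappa I$ with probability $1-o(1)$, for some fixed $\kappa>0$.

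Take the type $r$ from Assumption 1. Let $X_r$ contain the coordinates of that type for all $n+1$ inputs, and let $C_{su}=c_r((s-u)/d)$. Then $K\succeq C\circ X_rX_r^\top/d$.

Put $\ell=\pi_r/8$. Choose a smooth function $\chi$ that is supported in $(-\ell,\ell)$ and equals $1$ on $[-\ell/2,\ell/2]$. For $\eta\in\mathbb R^{n+1}$, let $F(\tau)=\sum_s\eta_s\chi(s/d-\tau)$. Apply the Sobolev inequality on intervals of length $\ell$, then Plancherel's identity and the rapid decay of $\hat\chi$:
$$\sum_{j\in\mathbb Z}F(j\ell)^2\lesssim\int(F^2+F'^2)\lesssim\int\hat c_r(\omega)\Big|\sum_s\eta_se^{i\omega s/d}\Big|^2\frac{d\omega}{2\pi}=\eta^\top C\eta .$$
The implied constants do not depend on $d$ or $n$. Let $D_j=\mathrm{diag}(\chi(s/d-j\ell))_s$. The Schur product theorem now gives
$$K\succeq\kappa_1\sum_jD_jX_rX_r^\top D_j/d$$
for a fixed $\kappa_1>0$.

Each $D_j$ is supported on at most $\pi_rd/4+1$ rows. For $p\le q$, the least singular value of a standard Gaussian $p\times q$ matrix is at least $\sqrt q-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). There are $O(n/d)$ nonzero blocks, and $\log n=o(d)$. So, with probability $1-o(1)$, all the corresponding blocks of $X_r$ have least singular value at least $\sqrt{\pi_rd}/3$. Since $\sum_jD_j^2\succeq I$, we obtain $K\succeq\kappa I$.

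Given the inputs, the Bayes risk at a noise level $\varsigma\ge0$ is
$$V_\varsigma=\min\{\eta^\top(K+\varsigma^2I)\eta:\eta_0=1\}.$$
On the event $K\succeq\kappa I$, we have $V_\varsigma\le(1+\varsigma^2/\kappa)V_0$. The complementary event contributes $o(1)$ to $\mathbb EV_\varsigma$, because $V_\varsigma\le K_{00}+\varsigma^2$ has a bounded second moment.

The recursion (3) is monotone in the noise level. So the noisy case gives $\lim\mathbb EV_\varsigma\ge\rho_\infty$, where $\rho_\infty$ refers to $\sigma=0$. Therefore
$$\liminf\mathbb EV_0\ge\frac{\rho_\infty}{1+\varsigma^2/\kappa}.$$
Letting $\varsigma\to0$ finishes the proof. ∎

## Appendix D: Proof of Theorem 3

Fix one type and omit its index. Let $\mathsf C$ be convolution with $c$ on $L^2(\mathbb R)$. For a bounded measurable precision $\mu\ge0$ on $\mathbb R$, let $\Gamma_\mu(\tau,\tau')$ be the kernel of
$$(I+\mathsf C\mu)^{-1}\mathsf C=\mathsf C-\mathsf C\mu^{1/2}(I+\mu^{1/2}\mathsf C\mu^{1/2})^{-1}\mu^{1/2}\mathsf C .$$
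This is the posterior covariance of $U$ observed in white noise of precision $\mu$. Put $V_\mu(\tau)=\Gamma_\mu(\tau,\tau)$. Solving (2) shows that $V_\mu=m[\nu]$ on $[0,\infty)$ when $\mu=1_{[0,\infty)}/\nu$.

The displayed formula shows that $\Gamma_\mu$ is bounded and uniformly continuous. It also shows that the rows of $\Gamma_\mu$ are bounded in $L^2$, uniformly over bounded sets of precisions. The resolvent identity reads
$$\Gamma_{\mu'}(\tau,\tau')-\Gamma_\mu(\tau,\tau')=-\int\Gamma_\mu(\tau,u)\,(\mu'-\mu)(u)\,\Gamma_{\mu'}(u,\tau')\,du .\tag{19}$$

**Lemma 6 (Conservation law).** Let $\mu$ be nondecreasing and right-continuous, with $\mu(-\infty)=0$ and $\mu(+\infty)=\mu_*\in(0,\infty)$. Then
$$\int_{\mathbb R}V_\mu\,d\mu=\int\log(1+\mu_*\hat c)\,\frac{d\omega}{2\pi}.$$

*Proof.* By stationarity, $\Gamma_{\mu(\cdot+\delta)}(\tau,\tau')=\Gamma_\mu(\tau+\delta,\tau'+\delta)$. Apply (19) with $\mu'=\mu(\cdot+\delta)$ and divide by $\delta$. The measures $\delta^{-1}(\mu(\tau+\delta)-\mu(\tau))\,d\tau$ converge weakly to $d\mu$. Hence
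$$V_\mu'(u)=-\int\Gamma_\mu(u,\tau)^2\,d\mu(\tau).\tag{20}$$

Let $\mu_0=\mu_*1_{[0,\infty)}$, $\Delta=\mu-\mu_0$, and $\mu_t=\mu_0+t\Delta$ for $t\in[0,1]$. By (19), uniformly in $\tau$,
$$\partial_tV_{\mu_t}(\tau)=-\int\Gamma_{\mu_t}(\tau,u)^2\Delta(u)\,du .$$
Fubini's theorem and (20) for $\mu_t$ now give
$$\frac d{dt}\int V_{\mu_t}\,d\mu_t=\int V_{\mu_t}\,d\Delta+\int V'_{\mu_t}(u)\Delta(u)\,du=0 .$$
The last equality is integration by parts, since $\Delta$ has bounded variation and vanishes at $\pm\infty$.

So the integral equals its value at $t=0$. That value is $\mu_*m^+(1/\mu_*)$, and (6) completes the proof. ∎

Now take $\mu=1_{[0,\infty)}/\nu_\infty$. By Lemma 2 it satisfies the hypotheses of Lemma 6, and its only jump is at $0$. Restoring the type index, the fixed-point equation says
$$\sum_r\pi_rV^r_\mu(\tau)=\frac1{\mu(\tau)}-\sigma^2,\qquad\tau\ge0.\tag{21}$$
Put
$$\mathcal I(\alpha)=\sum_r\pi_r\int\log(1+\alpha\hat c_r)\frac{d\omega}{2\pi}.$$
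Integrate (21) against $d\mu$, including the atom at $0$. Lemma 6 gives
$$\mathcal I(\mu_*)=1-\sigma^2\mu(0)+\int_{\mu(0)}^{\mu_*}\Big(\frac1\alpha-\sigma^2\Big)d\alpha=1-\sigma^2\mu_*+\log\frac{\mu_*}{\mu(0)} .$$
Since $\rho_\infty=1/\mu(0)$, this means
$$\log\rho_\infty=\Phi(\mu_*),\qquad \Phi(\alpha)=\mathcal I(\alpha)+\sigma^2\alpha-1-\log\alpha .$$

It remains to show that $\mu_*$ minimizes $\Phi$. As $\tau\to\infty$, the shifted precision $\mu(\cdot+\tau)$ tends pointwise to the constant $\mu_*$. By (19), Cauchy–Schwarz and dominated convergence, $V^r_\mu(\tau)\to m_r^-(1/\mu_*)$.

Taking this limit in (21) gives $\mathcal I'(\mu_*)=1/\mu_*-\sigma^2$, that is, $\Phi'(\mu_*)=0$. The function $\alpha\Phi'(\alpha)$ is strictly increasing, so $\mu_*$ is the global minimizer. Setting $v=1/\alpha$ proves (4).

For AR(1) drift, $\hat c(\omega)=2a/(a^2+\omega^2)$ and $\mathcal I(\alpha)=\sqrt{a^2+2a\alpha}-a$. The equation $\alpha\mathcal I'(\alpha)=1$ gives
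$$a\mu_*=\sqrt{a^2+2a\mu_*}=1+\sqrt{1+a^2}.$$
Substituting this into $\Phi$ gives (5). ∎

## Appendix E: Proof of Theorem 4

**(a)** For $a,v\le1$, the formulas (6) give
$$m^-(v)=\sqrt{\frac{av}{2+av}}\ge\sqrt{\frac{av}3},\qquad m^+(v)=\sqrt{a^2v^2+2av}-av\le\sqrt{2av}.$$
Starting from $\nu_0=1$, induction with (7) gives both bounds for the whole profile $\nu_k$.

**(b)** The prediction is a linear combination of coordinates of chains of length at most $k$. Lemma 5(a) gives the network, and B.3 shows that the limiting risk $E_j$ of each $\hat w_j$ exists.

Let $b=b_j\le1$ and $f(\tau)=be^{-b\tau}$. Then
$$w_0-\hat w_j=(I-A_b)(w_0-\hat w_{j-1})+\zeta,\qquad \zeta=\frac1d\sum_sf(\tfrac sd)\,x_sx_s^\top(w_0-w_s).$$

For fixed weights $(w_s)$, the vector $w_0-\hat w_{j-1}$ is a polynomial of bounded degree in $X$. On such vectors, (17) gives
$$A_b-I=Q[f]P+P^*[f]Q^*+Q[f]Q^*+o(1).$$
The norm of this operator is at most $2\|f\|+\|f\|_\infty+o(1)\le3\sqrt b+o(1)$.

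For $\zeta$, split each $x_sx_s^\top$ into its mean and its fluctuation. Use $\mathbb E(xx^\top-I)^2=(d+1)I$ and $\mathbb E|w_0-w_s|^2\le2as/d$. With Jensen's inequality for the mean part, this gives
$$\limsup\mathbb E|\zeta|^2\le\int_0^\infty2a\tau\,(f+f^2)\,d\tau=\frac{2a}b+\frac a2\le\frac{3a}b .$$

Hence
$$\sqrt{E_j}\le3\sqrt{b_jE_{j-1}}+\sqrt{3a/b_j},\qquad E_0=1 .$$
Both $b_j\,a^{1-2^{-(j-1)}}$ and $a/b_j$ equal $a^{1-2^{-j}}$. The claim follows by induction.

**(c)** In this part, implied constants depend only on $k$. Let $\mathcal V=\mathrm{span}\{e^{-jb\tau}:j\in[k]\}$. By Steps 2 and 3 of B.3, the limiting risk is $\mathcal F=\mathcal F(\varphi)$ for some functions $\varphi_j\in\mathcal V^{\otimes j}$. We prove two lower bounds on it.

*A long memory lags behind the drift.* Write $U(\tau)=\sqrt{2a}\int_\tau^\infty e^{-a(u-\tau)}\,d\mathsf B(u)$, with $\mathsf B$ a Brownian motion. The first term of (18) is $2a\int_0^\infty h^2$, where
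$$h(u)=e^{-au}-\int_0^ue^{-a(u-\tau)}\varphi_1(\tau)\,d\tau .$$
We have $h(0)=1$ and $h'+ah\in\mathcal V$. So $h$ solves a linear differential equation with characteristic roots $-a,-b,\dots,-kb$.

Rescale time by $\max(a,kb)$, so that all roots lie in $[-1,0]$. The roots and the unit initial data range over compact sets, and no nonzero solution vanishes on $[0,1]$. Thus $\int_0^1h^2\gtrsim h(0)^2$ in the rescaled time. It follows that
$$\mathcal F\gtrsim\frac a{\max(a,b)}.\tag{22}$$

*A short memory has too few samples.* Suppose $b\ge a$. By Cauchy–Schwarz against $U(0)$, replacing $U(\tau)$ by $\mathbb E[U(0)U(\tau)]=e^{-a\tau}$ cannot increase any term of (18). Therefore
$$\Big|1-\int e^{-a\tau}\varphi_1\Big|\le\sqrt{\mathcal F},\qquad \Big\|e^{-a\tau_j}\varphi_j+\int e^{-a\tau}\varphi_{j+1}(\cdot,\tau)\,d\tau\Big\|\le\sqrt{\mathcal F}.$$
For $\psi\in\mathcal V$, rescaling and equivalence of norms in finite dimension give
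$$\|e^{-a\tau}\psi\|\ge\|e^{-b\tau}\psi\|\gtrsim\|\psi\|,\qquad \|\psi\|_{L^1}\lesssim b^{-1/2}\|\psi\| .$$
Applying these in the last variable yields
$$1\lesssim\sqrt{\mathcal F}+b^{-1/2}\|\varphi_1\|,\qquad \|\varphi_j\|\lesssim\sqrt{\mathcal F}+b^{-1/2}\|\varphi_{j+1}\| .$$
Since $\varphi_{k+1}=0$, iteration gives
$$\mathcal F\gtrsim\min(b,1)^k.\tag{23}$$

If $b<a^{1/(k+1)}$, use (22). Otherwise $b\ge a$, and we use (23). In both cases $\mathcal F\gtrsim a^{k/(k+1)}$. ∎

## References

- E. Arda, S. Cayci, A. Eryilmaz (2026). A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341.
- M. Bayati, A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
- B. Bordelon, M. Letey, C. Pehlevan (2025). Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098.
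- N. Bui, T. Huang, R. Ying (2026). Kalman delta networks: uncertainty-aware associative memory. arXiv:2609.07816.
- M. Celentano, A. Montanari, Y. Wu (2020). The estimation error of general first order methods. arXiv:2002.12903.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- N. Ding, T. Levinboim, J. Wu, S. Goodman, R. Soricut (2024). CausalLM is not optimal for in-context learning. *ICLR*.
- D. Donoho, A. Javanmard, A. Montanari (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory* 59.
- S. Garg, D. Tsipras, P. Liang, G. Valiant (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
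- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. Lee (2024). How well can transformers emulate in-context Newton's method? arXiv:2403.03183.
- G. Goel, P. Bartlett (2024). Can a transformer represent a Kalman filter? *L4DC*.
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- J. Jiang, Z. Qin, Z. Zhu (2025). In-context learning for non-stationary MIMO equalization. arXiv:2510.08711.
- Y. Li, D. A. Tarzanagh, A. S. Rawat, M. Fazel, S. Oymak (2025). Gating is weighting: understanding gated linear attention through in-context learning. arXiv:2504.04308.
- A. Montanari, A. Wein (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
- L. Peng, A. Chattopadhyay, L. Zancato, E. Nunez, W. Xia, S. Soatto (2025). Gated KalmaNet: a fading memory layer through test-time ridge regression. arXiv:2511.21016.
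- Z. Qin, J. Jiang, Z. Zhu (2026). Learning to adapt: in-context learning beyond stationarity. arXiv:2604.10946.
- V. Shaj, C. Barker, A. Scannell, A. Szecsenyi, E. Crowley, A. Storkey (2026). Kalman linear attention: parallel Bayesian filtering for efficient language modelling and state tracking. arXiv:2602.10743.
- Y. Sohn, A. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- S. Verdú, S. Shamai (1999). Spectral efficiency of CDMA with random spreading. *IEEE Trans. Inf. Theory* 45.
- D. Voiculescu (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.
- S. Wagner, R. Couillet, M. Debbah, D. Slock (2012). Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory* 58.
- S. Yang, B. Wang, Y. Shen, R. Panda, Y. Kim (2023). Gated linear attention transformers with hardware-efficient training. arXiv:2312.06635.
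- M. Yovits, J. Jackson (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, part 4.
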